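# Approximate Equilibria for Data Placement Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the data placement problem of Baev, Rajaraman and Swamy in a network with several owners. The caches and clients lie in a metric space and are divided arbitrarily among *providers*. Objects have unit length, and each is permanently available at an origin. A provider fills its own caches subject to their capacities. It pays the storage costs of its copies and the access costs of its clients, who use the nearest copy regardless of who stores it. This game need not have a pure Nash equilibrium.

We show that it always has a 20-approximate pure equilibrium, and that one can be computed in polynomial time without violating any capacity. The algorithm is a descending-price auction in which balls of the metric bid for cache slots.

We obtain a stronger result when every provider is a single cache with co-located clients and there are no storage costs. Suppose that a cache replaces an object only by one worth more than $\alpha$ times as much to it. For $\alpha\ge4$, this process reaches an $\alpha$-approximate equilibrium from every start and under every order of moves. For every $\alpha<3$ it can cycle.

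We extend the auction to objects of non-uniform length, with an additive capacity violation. We also show that for $\alpha<\sqrt3$ the general game need not have an $\alpha$-approximate pure equilibrium.

## 1 Introduction

Consider a network of caches that serve one another's requests but belong to different organizations. Each organization decides what its own caches hold, and cares only about its own expenses and customers. It will not spend a slot on an object that a neighbor already stores nearby, and the neighbor reasons in the same way. Baev, Rajaraman and Swamy [1] showed how to find a nearly optimal placement when all the caches cooperate, and noted that cooperation is to be expected when one entity controls the network. We ask what survives when control is divided. *For an arbitrary division of the network among owners, is there a placement in which every owner's part is nearly optimal for that owner, given the other parts?*

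We formalize this as the *data placement game*. As in [1], there are caches $\mathcal F$, clients $\mathcal D$ and objects $\mathcal O$. Cache $i$ has integer capacity $u_i$, and storing object $o$ in it costs $f_i^o\ge0$. Client $j$ has demand $d_j\ge0$ for an object $o(j)$. Every object $o$ also has an *origin* $r_o$, which holds a permanent copy, so that all access costs are finite. Caches, clients and origins lie in a metric space with distances $c$.

The caches and clients are partitioned among providers, with provider $p$ owning $\mathcal F_p$ and $\mathcal D_p$. A *placement* $P$ specifies a set $\mathcal O(i)$ of at most $u_i$ objects for each cache $i$. Let $\delta_j(P)$ be the distance from $j$ to the nearest copy of $o(j)$, in any cache or at the origin. The cost of $p$ is $\mathrm{cost}_p(P)=S_p(P)+A_p(P)$, where
$$S_p(P)=\sum_{i\in\mathcal F_p}\sum_{o\in\mathcal O(i)}f_i^o,\qquad A_p(P)=\sum_{j\in\mathcal D_p}d_j\,\delta_j(P).$$
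A *deviation* of $p$ is a placement $P^*$ that agrees with $P$ outside $\mathcal F_p$. For $\alpha\ge1$, we call $P$ an *$\alpha$-equilibrium* if $\mathrm{cost}_p(P)\le\alpha\cdot\mathrm{cost}_p(P^*)$ for every provider $p$ and every deviation $P^*$ of $p$.

The two extreme cases are familiar. With one provider and very distant origins, an $\alpha$-equilibrium is an $\alpha$-approximate solution to the data placement problem. In particular, even a best response is APX-hard to compute [1]. At the other extreme is the *single-site game*, where each provider owns one cache, its clients are located at that cache, and there are no storage costs. This is the metric case of the capacitated selfish replication game of Gopalakrishnan et al. [10], which can fail to have an exact pure equilibrium with just three objects.

**Our results and techniques.** Our main result (Section 3) is that every data placement game has a 20-equilibrium, computable in polynomial time. The constant does not depend on the number of providers or on how the network is divided among them.

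An approximation algorithm for one provider does not give this result, because each provider's response changes the instances faced by the others. We instead run one auction for all the providers. Cache slots have prices that only decrease, and the bidders are balls that each want a copy of an object near their center. Within a provider, the caches compete exactly on price, which lets us fill every cache of positive price and so handle the hard capacities. Between balls, competition is coarse: a ball can be displaced only by one of at most half its radius. A copy on which another provider relies can therefore drift only a bounded distance.

In Section 4 we show that the single-site game needs no coordination. The *value* of an object to a cache is its demand times the distance to the nearest other copy. An *$\alpha$-swap* replaces an object by one of more than $\alpha$ times its value. Every sequence of 4-swaps is finite, so a 4-equilibrium exists. Every sequence of $(4+\epsilon)$-swaps has length polynomial in the input size and $1/\epsilon$. The proof rests on an inequality for arbitrary metrics: if points are inserted and eventually all deleted, in any order, then the geometric mean of their nearest-neighbor distances at insertion is at most 4 times the corresponding mean at deletion.

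Section 5 treats object-dependent metrics and non-uniform object lengths. In the latter case we exceed each capacity by at most twice the maximum length, and the running time is pseudopolynomial in that length. Section 6 shows that the constant 20 cannot be replaced by anything below $\sqrt3$, and that $\alpha$-swaps can cycle for every $\alpha<3$. We do not close either gap. Our guarantees concern each provider's own cost; with several providers we make no claim about the total cost.

**Related work.** The 10-approximation for data placement in [1] was improved to 8 by Swamy [17] and to $1+2e$ by Etesami [7]. These algorithms round a linear program and assume a single owner. For that case our ratio is weaker than theirs.

Selfish replication was studied without capacities by Chun et al. [4], and with capacities in essentially uniform metrics by Laoutaris et al. [13]. Etesami and Başar [8] studied approximation and the price of anarchy for the capacitated game with binary preferences. Ma, Yeh and Huang [14] obtained approximate equilibria in a different caching game on directed graphs, under conditions on the request paths. In these games each player controls one node.

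Several of our ingredients are standard. Radii derived from prices, and the selection of well-separated balls, go back to Jain and Vazirani [12] and Mettu and Plaxton [15]. Our price updates are those of the Hungarian method, as used in the auctions of Demange, Gale and Sotomayor [6]. Tentative acceptance with permanent rejection is from Gale and Shapley [9], and the geometric bound on drift resembles the doubling argument of Charikar et al. [2]. The convergence proof is in the spirit of approximate potential functions [3].

### 1.1 Relationship with the work of [1] and [10]

The closest earlier work is that of Gopalakrishnan et al. [10]. They showed that the single-site game has an exact equilibrium when the metric is an ultrametric, when preferences are binary, or when there are two objects. They also showed that deciding existence is NP-hard in general. We know of no earlier constant-factor equilibrium guarantee for general metrics and general demands, even in the single-site game. We take from [1] the full cost model, with storage costs and with clients located away from the caches. Our main theorem gives a constant-factor guarantee of the kind proved there to every owner simultaneously.

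## 2 Prices and bidders

All data are rational, and by scaling we assume that distances, demands and storage costs are integers. We write $x^+=\max(x,0)$. Let $R_0\le1$ be the largest power of 2 with $5R_0\sum_jd_j<1$. Let $R_1\ge1$ be the smallest power of 2 that is at least the diameter of the space.

There is a *bidder* $y=(i,o,R)$ for every cache $i$, object $o$, and power of two $R\in[R_0,R_1]$. The number $N$ of bidders is polynomial in the input size. We write $R_y$ for the radius of $y$, and measure distances to $y$ from its center $i$. The *ball* of $y$ consists of the points within distance $R_y$ of its center.

Bidder $y$ belongs to the provider $p$ that owns $i$. Its *candidates* are the caches $k\in\mathcal F_p$ with $c_{yk}\le\frac23R_y$. Its bid for a candidate $k$ is
$$b_y(k)=\sum_{j\in\mathcal D_p:\,o(j)=o}d_j\Big[4(R_y-c_{yj}-c_{kj})^++(6R_y-11c_{yj})^+\Big]-f_k^o.\tag{1}$$
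Only clients in the ball of $y$ contribute. The quantity $(R_y-c_{yj}-c_{kj})^+$ is the distance that a copy at $k$ is sure to save $j$ if the ball contains no other copy. The second term does not depend on $k$, and only controls when $y$ enters the auction.

Every cache $k$ has a price $z_k\ge0$. A *favorite* of $y$ is a candidate maximizing $b_y(k)-z_k$.

Two bidders $y,y'$ for the same object, possibly of different providers, *overlap* if $c_{yy'}\le R_y+R_{y'}$. We say that $y$ *encloses* $y'$ if $R_{y'}<R_y$ and $c_{yy'}+R_{y'}\le R_y$. By the triangle inequality, enclosure is transitive, and if $y$ encloses $y'$ then $y$ overlaps every bidder that $y'$ overlaps.

## 3 The auction

### 3.1 Overview of the algorithm

Each bidder is *waiting*, *live* or *dismissed*, and its state changes only in this order. A live bidder $y$ occupies one slot of a candidate $h(y)$, called its *host*, and stores its object there. We treat the origin $r_o$ as a permanently live bidder for $o$ of radius 0. It has no owner, is its own host, and takes no part in the pricing.

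We lower the prices of caches that have free slots, letting live bidders move between their favorites. When a price falls to the bid of a waiting bidder, that bidder wakes up. It is dismissed if a bidder of no larger radius already guarantees a copy nearby. Otherwise it becomes live and displaces the larger live bidders that it overlaps.

At the end, every cache of positive price is full. The slots that a provider uses are therefore worth at least as much as those used by any deviation, and the prices cancel in the analysis.

### 3.2 Obtaining the placement

**Step I: Initialization.** Dismiss all bidders of radius $R_1$. All other bidders, apart from the origins, are waiting. Set every price to a positive integer exceeding all the bids.

**Step II: Clearing the market.** Call a cache *hungry* if it has a positive price and a free slot. Let $Z$ be the smallest set of caches that contains all hungry caches, and contains the host of every live bidder that has a favorite in $Z$.

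For each $k\in Z$ there is a sequence of distinct caches $k=k_0,k_1,\dots,k_m$ in $Z$, such that $k_m$ is hungry and each $k_{t-1}$ hosts a bidder with favorite $k_t$. To *shift from $k$* is to move each of these bidders one step along the sequence. This leaves a free slot at $k$, and changes no loads except those of $k$ and $k_m$.

While $Z\ne\emptyset$, perform the first applicable operation below and recompute $Z$.

- (a) If some $k\in Z$ has price 0, shift from $k$.
- (b) If some waiting bidder $y$ has a candidate $k\in Z$ with $b_y(k)=z_k$, wake $y$ at $k$ as in Step III.
- (c) Lower all prices in $Z$ at the same rate. Stop when a price reaches 0, or (b) applies, or a live bidder hosted outside $Z$ acquires a favorite in $Z$.

**Step III: Waking a bidder $y$ at a cache $k$.** Dismiss $y$ if it overlaps a live bidder of radius at most $R_y$, or if it encloses a bidder that is not waiting. Otherwise, shift from $k$, make $y$ live with host $k$, and dismiss all other live bidders that overlap $y$, freeing their slots.

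When $Z=\emptyset$, we output the placement $P$ formed by the live bidders.

**Lemma 3.1** *The auction runs in polynomial time and respects the capacities. At termination:*

1. *every waiting bidder $y$ has $b_y(k)\le z_k$ for all its candidates $k$;*
2. *every live bidder $y$ other than an origin is hosted at a favorite, and $b_y(h(y))\ge z_{h(y)}$;*
3. *every cache of positive price is full.*

**Proof:** A shift increases only the load of a hungry cache, and a new bidder takes a free slot. So the capacities are respected.

Properties 1 and 2 hold initially, and shifts preserve them. A bidder made live at $k$ has $b_y(k)-z_k=0$, so $k$ is a favorite by property 1. In (c), a bidder hosted in $Z$ remains at a favorite, since no price falls faster than that of its host. The stopping rule protects the other live bidders and the waiting ones. Property 3 is the termination condition.

Operation (b) occurs at most $N$ times. Operation (a) reduces by one the number of live bidders hosted at caches of price 0. That number increases only when a price reaches 0, which happens at most $|\mathcal F|$ times, and then by at most $N$. So (a) occurs at most $N|\mathcal F|$ times. Each operation (c) brings a price to 0, is followed by (a) or (b), or strictly enlarges $Z$. Hence the number of operations is polynomial. All bids and prices are multiples of $R_0$, so they have polynomial length. ∎

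**Lemma 3.2** *After every operation, the following hold for the bidders of each object:*

1. *no two live bidders overlap;*
2. *no live bidder encloses a bidder that is not waiting;*
3. *for every bidder $y$ that is not waiting, there is a live bidder $w$ with $c_{yw}+3R_w\le5R_y$.*

**Proof:** Call $w$ a *witness* for $y$. Initially the origin is the only live bidder, and it is a witness for every bidder of radius $R_1$. States change only in Step III, so consider the waking of a bidder $y$. Property 1 is clearly preserved.

For property 2, if $y$ becomes live then it encloses only waiting bidders. Suppose that a live bidder $x$ encloses $y$. Then $y$ overlaps no live bidder of radius at most $R_y$, since that bidder would overlap $x$. Also, $y$ encloses no bidder that is not waiting, since $x$ would enclose it too. So $y$ becomes live and $x$ is dismissed, which preserves property 2.

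For property 3, we first find a witness for $y$.

- If $y$ becomes live, it is its own witness.
- If $y$ overlaps a live $w$ with $R_w\le R_y$, then $c_{yw}+3R_w\le R_y+4R_w\le5R_y$.
- If $y$ encloses a bidder $x$ with witness $w$, then $c_{yw}+3R_w\le(R_y-R_x)+5R_x\le5R_y$.

Finally, suppose that $y$ displaces a live bidder $w$. Then $R_y\le R_w/2$, so $c_{wy}+3R_y\le R_w+4R_y\le3R_w$. By the triangle inequality, $y$ is a witness for every bidder that had $w$ as a witness. ∎

### 3.3 Bounding the gain from a deviation

Fix a provider $p$ and a deviation $P^*$ of $p$. Let $T$ be the set of pairs $(k,o)$ such that $k\in\mathcal F_p$ stores $o$ in $P^*$, and let $Y$ be the set of live bidders of $p$. For $j\in\mathcal D_p$, write $\delta_j=\delta_j(P)$ and $\delta_j^*=\delta_j(P^*)$. Fix a copy at distance $\delta^*_j$ that *serves* $j$ in $P^*$. By Lemma 3.1(3),
$$\sum_{(k,o)\in T}z_k\;\le\;\sum_{k\in\mathcal F_p}u_kz_k\;=\;\sum_{y\in Y}z_{h(y)}.\tag{2}$$

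Consider a bidder $y\in Y$ for object $o$. If $T$ contains a pair $(k,o)$ with $k$ a candidate of $y$, choose one such pair as the *partner* of $y$. By Lemma 3.2(1), distinct bidders have distinct partners. The other pairs of $T$ are called *spare*.

A client $j\in\mathcal D_p$ lies in the ball of at most one bidder $y\in Y$ for $o(j)$. If there is none, set $t_j=0$ and $\chi_j=\delta_j$. Otherwise, call $y$ the bidder of $j$, let $h=h(y)$ and $t_j=R_y-c_{yj}$, and set
$$\chi_j=\delta_j+4(t_j-c_{hj})^++\begin{cases}-4(t_j-c_{kj})^+&\text{if $y$ has partner }(k,o(j)),\\ (6R_y-11c_{yj})^+&\text{if $y$ has no partner.}\end{cases}$$

By Lemma 3.1(2), a bidder $y$ with host $h$ satisfies $b_y(h)-z_h\ge b_y(k)-z_k$ if its partner is at $k$, and $b_y(h)-z_h\ge0$ if it has no partner. We substitute (1), sum over $Y$, and add $A_p(P)$ to both sides. This gives
$$\mathrm{cost}_p(P)+\sum_{y\in Y}z_{h(y)}\;\le\sum_{\text{partners }(k,o)}(z_k+f_k^o)+\sum_{j\in\mathcal D_p}d_j\chi_j.\tag{3}$$

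We pay for the charges $\chi_j$ using the access cost of $P^*$ and the spare pairs. For a spare pair $s=(k,o)$, let $2\rho_s$ be the least radius $R$ such that the bidder $(k,o,R)$ is not waiting. This exists by Step I.

**Lemma 3.3** *Let $s=(k,o)$ be spare, and let $J_s$ be the set of clients of $p$ that it serves in $P^*$. Every $j\in J_s$ has $\delta_j\le\delta_j^*+10\rho_s$ and $t_j\le\delta_j^*+2\rho_s$. Moreover,*
$$\sum_{j\in J_s}d_j(10\rho_s-19\delta_j^*)^+\;\le\;z_k+f_k^o+5R_0\sum_{j\in J_s}d_j.\tag{4}$$

**Proof:** Let $x=(k,o,2\rho_s)$. By Lemma 3.2(3), $x$ has a witness, whose host is within $10\rho_s$ of $k$. This bounds $\delta_j$.

If $t_j>0$, let $y$ be the bidder of $j$. By Lemma 3.2(2), $y$ does not enclose $x$. So either $R_y\le2\rho_s$ or $R_y<c_{yk}+2\rho_s$. In both cases, $t_j\le R_y-c_{yk}+c_{kj}\le2\rho_s+\delta_j^*$.

If $2\rho_s=R_0$, then (4) is immediate. Otherwise the bidder $(k,o,\rho_s)$ is waiting, and $k$ is one of its candidates. Lemma 3.1(1) gives
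$$z_k+f_k^o\ge\sum_{j\in J_s}d_j\big[4(\rho_s-2c_{kj})^++(6\rho_s-11c_{kj})^+\big]\ge\sum_{j\in J_s}d_j(10\rho_s-19\delta^*_j)^+.\qquad∎$$

**Lemma 3.4** *If $j\in\mathcal D_p$ is served by a spare pair $s$, then $\chi_j\le20\delta_j^*+(10\rho_s-19\delta_j^*)^+$. Otherwise, $\chi_j\le20\delta_j^*$.*

**Proof:** If $j$ has a bidder, denote it by $y$, with radius $R$ and host $h$. Since $\delta_j\le c_{hj}$,
$$\delta_j+4(t_j-c_{hj})^+\le\max(\delta_j,4t_j).\tag{5}$$
A copy of $o(j)$ at the origin or at another provider lies in the ball of a live bidder other than $y$. By Lemma 3.2(1), it lies outside the ball of $y$. We distinguish three cases.

1. *Client $j$ has a bidder $y$ with no partner, and $11c_{yj}<6R$.* Then $P^*$ has no copy of $o(j)$ within $\frac23R$ of $y$, so $\delta_j^*\ge\frac23R-c_{yj}$. Also $\delta_j\le c_{yj}+\frac23R\le4t_j$, because $c_{yj}\le\frac23R$. By (5),
$$\chi_j\le4(R-c_{yj})+6R-11c_{yj}=10R-15c_{yj}\le15\delta_j^*.$$

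2. *Client $j$ is served by the partner of its bidder $y$.* If $c_{hj}\le t_j$, then $\chi_j\le4t_j-4(t_j-\delta_j^*)=4\delta_j^*$. Suppose that $c_{hj}>t_j$. The host and the partner are both within $\frac23R$ of $y$, so $\delta_j\le\delta_j^*+\frac43R$ and $t_j\ge\frac13R-\delta_j^*$. Hence $\chi_j\le\delta_j-4(t_j-\delta_j^*)\le9\delta_j^*$.

3. *Neither of the above holds.* Then $\chi_j\le\max(\delta_j,4t_j)$, by (5) or because $j$ has no bidder. Consider the copy serving $j$.
   - Suppose it is at the origin or at another provider. It is also present in $P$, so $\delta_j\le\delta_j^*$. It lies outside the ball of $y$, if $y$ exists, so $t_j\le\delta_j^*$. Hence $\chi_j\le4\delta_j^*$.
   - Suppose it is the partner of a bidder $y'$ whose ball does not contain $j$. Again $t_j\le\delta_j^*$. Moreover $\delta_j^*\ge\frac13R_{y'}$, so $\delta_j\le\delta_j^*+\frac43R_{y'}\le5\delta_j^*$. Hence $\chi_j\le5\delta_j^*$.
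   - Suppose it is a spare pair $s$, and let $e=(10\rho_s-19\delta_j^*)^+$. Then $10\rho_s\le e+19\delta_j^*$, and Lemma 3.3 gives
$$\chi_j\le\max(\delta_j^*+10\rho_s,\;4\delta_j^*+8\rho_s)\le\max(e+20\delta_j^*,\;0.8e+19.2\delta_j^*)= e+20\delta_j^*.\qquad∎$$

By Lemma 3.4 and (4), the right side of (3) is at most
$$\sum_{(k,o)\in T}(z_k+f_k^o)+20A_p(P^*)+5R_0\sum_jd_j.$$
Cancelling the prices by (2) gives $\mathrm{cost}_p(P)<S_p(P^*)+20A_p(P^*)+1$. All these costs are integers, so we obtain the following theorem.

**Theorem 3.5** *In every data placement game, one can compute in polynomial time a placement $P$ that respects all capacities and satisfies*
$$\mathrm{cost}_p(P)\le S_p(P^*)+20A_p(P^*)$$
*for every provider $p$ and every deviation $P^*$ of $p$. In particular, $P$ is a 20-equilibrium.*

## 4 The single-site game

We now identify each provider with its cache $i$, and write $d_i^o$ for its total demand for $o$. There are no storage costs. The *value* $v_i^o$ is $d_i^o$ times the distance from $i$ to the nearest copy of $o$ not held by $i$. The cost of $i$ is the total value of the objects that it does not store.

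An *$\alpha$-swap* at $i$ replaces a stored object $o$ by an unstored object $o'$ with $v_i^{o'}>\alpha v_i^o$. An empty slot counts as an object of value 0.

A placement that admits no $\alpha$-swap is an $\alpha$-equilibrium. Indeed, a cache with an empty slot then has cost 0. A full cache that deviates drops at least as many objects as it adds, and each added object has at most $\alpha$ times the value of each dropped one.

A swap can lower the values of many other copies by large factors, so it is not evident that swaps make progress. The next lemma shows that over a whole sequence, the loss is at most a factor of 4 per swap. The analogous statement for sums is false, since the greedy online Steiner tree can cost a logarithmic factor more than the optimal tree [11].

**Lemma 4.1** *Consider a set of points in a metric space that begins and ends as $\{r\}$, and undergoes $m$ insertions and $m$ deletions in any order. The point $r$ is never deleted, and points present at the same time are at positive distance. For an inserted point $x$, let $a_x$ and $\ell_x$ be its distances to the rest of the set when it is inserted and when it is deleted. Then $\prod_xa_x\le4^m\prod_x\ell_x$.*

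**Proof:** We regard repeated insertions at one location as different points. Make the parent of $x$ its nearest neighbor at the time of its deletion, and give this edge length $\ell_x$. Parents outlive their children, so this defines a tree rooted at $r$. Distances in the tree are at least those in the metric. We need two facts.

(i) *The path from $x$ to $r$ has length at least $a_x$.* This holds because $r$ is present when $x$ is inserted.

(ii) *If $x$ is inserted after $y$, the path between them has length at least $a_x$.* Let $y'$ be the first point on the path from $y$ to $r$ that has not been deleted when $x$ is inserted. Either $y'=y$, or $y'$ was present when its child on this path was deleted. So $y'$ is present just before $x$ is inserted, and its distance from $x$ is at least $a_x$. The points preceding $y'$ on the path have already been deleted, so none is an ancestor of $x$. Hence the path from $y$ to $x$ passes through $y'$, which proves (ii).

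View each edge as a line segment. Let $w$ be the point at height $t>0$ on the edge leading up from a vertex $v$. For a vertex $x$ in the subtree of $v$, let $q_x\ge t$ be its tree distance to $w$. Call $x$ *active* at $w$ if $q_x<a_x/2$.

Suppose that $x$ and $y$ are distinct and active, with $q_x\le q_y$. If $y$ were inserted after $x$, then (ii) would give $a_y\le q_x+q_y\le2q_y$, a contradiction. So $x$ is the later point, and (ii) gives $a_x-q_x\le q_y$. Listing the active vertices in increasing order of $q_x$, we obtain a telescoping bound:
$$\sum_{x\text{ active at }w}\Big(\frac1{q_x}-\frac1{a_x-q_x}\Big)\le\frac1t.\tag{6}$$

Fix a small $\eta>0$, integrate (6) over $t\in[\eta,\ell_v]$, and sum over all edges. The right side gives $\sum_v\ln(\ell_v/\eta)$. By (i), a vertex $x$ is active along an initial part, of length exactly $a_x/2$, of its path to $r$. Its contribution to the left side is
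$$\int_\eta^{a_x/2}\Big(\frac1q-\frac1{a_x-q}\Big)dq-o(1)=\ln\frac{a_x^2}{4\eta(a_x-\eta)}-o(1)\qquad(\eta\to0).$$
The $o(1)$ term accounts for the omitted initial pieces of the later edges of this path. These have total length at most $m\eta$, and the integrand on them is at most $1/\ell_x$. Cancelling $m\ln(1/\eta)$ and letting $\eta\to0$ gives $\sum_x\ln(a_x/4)\le\sum_x\ln\ell_x$. ∎

We now bound the length $m$ of a sequence of $\alpha$-swaps, for $\alpha>4$. We may assume that $u_i\le|\mathcal O|$. Let $U=\sum_iu_i$, and let $\Delta\ge1$ be an upper bound on all distances and all demands $d_i^o$.

Extend the sequence by inserting the initial copies one at a time before it, and deleting the final copies one at a time after it. Apply Lemma 4.1 to each object $o$, with $r=r_o$, in the metric that puts distinct sites (caches and origins) at distance $\max(c,1)$. There are at most $m+U$ copies, so
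$$\prod_x a_x/\ell_x\le4^{m+U},$$
and all $a_x$ and $\ell_x$ lie in $[1,\Delta]$.

A copy created by a swap has positive value, so it is at distance at least 1 from every copy of that object then present. Hence the change of metric does not affect $a_x$ or $\ell_x$ for any copy created by a swap.

Consider one slot, and let its swaps create copies $1,\dots,k$, with demands $d_1,\dots,d_k\in[1,\Delta]$. For $t\ge2$ we have $d_ta_t>\alpha d_{t-1}\ell_{t-1}$. So if $k\ge1$,
$$\prod_{t=1}^k\frac{a_t}{\ell_t}\ge\alpha^{k-1}\frac{d_1a_1}{d_k\ell_k}\ge\frac{\alpha^{k-1}}{\Delta^2}.$$
The initial copy in the slot, if any, contributes a factor of at least $1/\Delta$. Multiplying over all slots gives $\alpha^{m-U}\Delta^{-3U}\le4^{m+U}$, that is,
$$m\le U\cdot\frac{\ln(4\alpha\Delta^3)}{\ln(\alpha/4)}.$$

Finally, an infinite sequence of 4-swaps would revisit a placement. The finitely many swaps on the resulting cycle are all $\alpha$-swaps for some $\alpha>4$, and repeating the cycle contradicts the bound above.

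**Theorem 4.2** *In the single-site game, every sequence of 4-swaps is finite, so a 4-equilibrium exists. For $0<\epsilon\le1$, every maximal sequence of $(4+\epsilon)$-swaps reaches a $(4+\epsilon)$-equilibrium within $O(\epsilon^{-1}U\log(2\Delta))$ steps, from any initial placement.*

## 5 Extensions

**Object-dependent metrics.** Every use of the triangle inequality above involves only one object. Hence Theorems 3.5 and 4.2 remain true when each object has its own metric, as when different objects are delivered over different networks.

**Non-uniform object lengths.** Suppose that object $o$ has integer length $l_o\in[1,L]$, and that $u_i$ bounds the total length stored in cache $i$. Any dependence of the access cost on the length can be absorbed into $d_j$. Without origins, deciding feasibility is NP-complete [1]. So even with one provider and distant origins, a polynomial-time constant-factor guarantee requires some capacity violation unless P = NP.

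**Theorem 5.1** *With integer object lengths at most $L$, one can compute a placement $P$ that stores total length at most $u_i+2L$ in each cache $i$, and satisfies $\mathrm{cost}_p(P)\le S_p(P^*)+20A_p(P^*)$ for every provider $p$ and every deviation $P^*$ in which $p$ respects its original capacities. The running time is polynomial in the input size and $L$.*

**Proof:** A bidder for $o$ now faces the price $l_oz_k$ at cache $k$. When live, it consists of $l_o$ unit tokens, each placed at one of its favorites. The load of a cache is its number of tokens, and a cache $k$ is hungry if its price is positive and its load is below $u_k$. The set $Z$ contains all hungry caches, and every cache holding a token of a bidder with a favorite in $Z$. A shift moves one token at each step of its sequence.

We make two changes to the operations. Operation (a) also applies to any $k\in Z$ whose load exceeds $u_k$. In Step III, a bidder that becomes live places all its tokens at $k$, without a shift. Since (a) has priority, the load of $k$ was at most $u_k$ beforehand. So no load ever exceeds $u_k+L$.

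Lemma 3.2 is unaffected, and properties 1 and 2 of Lemma 3.1 hold as before, for every token. For the running time, count the tokens at caches of price 0 together with the excess tokens at the other caches. Operation (a) reduces this count by one. It grows by at most $L$ when a bidder wakes, and by at most $NL$ when a price reaches 0. Prices remain multiples of $R_0/\prod_ol_o$. At termination, every cache $k$ of positive price has load at least $u_k$.

The tokens define a fractional assignment of the live bidders to their favorites. Shmoys and Tardos [16] round any fractional assignment of jobs of size at most $L$, in polynomial time, to an integral assignment within its support. Their rounding does not increase a given linear cost, and increases each load by at most $L$. We apply it to each provider separately, with cost $l_o(\max_iz_i-z_k)$ for placing a bidder for $o$ at $k$.

Every live bidder now has a single host, which is a favorite, and the loads are at most $u_k+2L$. The live bidders of $p$ pay at least $\sum_{k\in\mathcal F_p}u_kz_k$ in total, which gives the analogue of (2). The analysis of Section 3.3 applies with $l_oz_k$ in place of $z_k$. ∎

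## 6 Hardness results

We prove two lower bounds. The first shows that some constant loss in Theorem 3.5 is unavoidable, even for existence. The second shows that the convergence threshold of the swap rule lies between 3 and 4.

**Theorem 6.1** *Let $1\le\alpha<\sqrt3$. Some data placement games have no $\alpha$-equilibrium. It is NP-hard to distinguish games with an exact pure equilibrium from games with no $\alpha$-equilibrium, even with one object.*

**Proof:** A *kernel* of a directed graph is an independent set $K$ such that every vertex outside $K$ has an out-neighbor in $K$. A directed triangle has no kernel, and deciding whether a kernel exists is NP-complete [5].

Given a directed graph, create for each vertex a provider with one unit cache and one unit-demand client. The client is at distance 1 from its own cache and from the caches of its out-neighbors. It is at distance 3 from all other caches and from the origin. All remaining distances are 2, so this is a metric. Choose a rational $g$ with $\alpha<g<3/\alpha$, and let every storage cost be $g-1$.

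A provider that stores the object pays $g$. One that does not store it pays 1 if an out-neighbor stores it, and 3 otherwise. So if the storing providers form a kernel, the placement is an exact equilibrium. If they do not, some provider can improve by a factor of $g$ or $3/g$, both of which exceed $\alpha$. ∎

**Theorem 6.2** *For every $\alpha<3$, there is a single-site game with unit capacities that admits an infinite sequence of $\alpha$-swaps.*

**Proof:** Consider a tree with a hub and $k$ legs. Each leg has vertices at distances $3,3^2,\dots,3^k$ from the hub, and the vertex at distance $3^t$ has level $t$. An origin is joined to the hub by a separate edge of length $3^k$. Number the $n=k^2+1$ vertices other than the origin from $0$ to $n-1$, in decreasing order of level, with the hub last.

Insert these vertices in order, and then delete them in the same order. The insertion distances are at least $a$, and the deletion distances at most $\ell$, where:

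| vertex | $a$ | $\ell$ |
|---|---|---|
| level $t\ge2$ | $2\cdot3^t$ | $2\cdot3^{t-1}$ |
| level 1 | $6$ | $3$ |
| hub | $3$ | $3^k$ |

The geometric mean of the ratios $a/\ell$ is $g=(3^{(k-1)^2}2^k)^{1/n}$, which tends to 3. Fix $k\ge2$ with $g>\alpha$.

We first build a game in which each object has its own copy of this tree metric. There are $n+1$ caches and $n+1$ objects. For each index $s$ modulo $n(n+1)$, cache $s\bmod(n+1)$ occupies vertex $s\bmod n$ in the tree of object $\lfloor s/n\rfloor$. We call this *role* $s$, and write $a_s,\ell_s$ for the bounds at its vertex.

By the Chinese remainder theorem, each cache occupies each vertex number exactly once. So the product of the ratios $a_s/\ell_s$ over its roles is $g^n$. We can therefore give the roles positive rational demands $d_s$ with
$$d_sa_s>\alpha\,d_{s-n-1}\ell_{s-n-1}\quad\text{for all }s.$$
All other demands are 0.

Just before step $s$, the stored copies are those of the roles $s-n-1,\dots,s-1$. At step $s$, one cache exchanges role $s-n-1$ for role $s$. All later vertices of the old role's tree hold copies, and no later vertex of the new role's tree does. So the old value is at most $d_{s-n-1}\ell_{s-n-1}$, and the new value is at least $d_sa_s$. Every step is thus an $\alpha$-swap, and the sequence never ends.

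It remains to realize the game in a single metric. Let $\Gamma$ be the multigraph on the caches and origins formed by the edges of all $n+1$ trees. Take a finite connected covering graph of $\Gamma$ with girth greater than $4\cdot3^k$. Such a cover exists because free groups are residually finite. Give it the lifted edge lengths and the shortest-path metric.

Each tree lifts to disjoint copies, and we make each copy a separate object, with the lifted origin and demands. Each copy is embedded isometrically: it has diameter $2\cdot3^k$, so a shortcut would create a cycle with fewer than $4\cdot3^k$ edges. Now replace each swap by the same swap at every lift of the cache, one after another. These swaps involve distinct objects, so each is still an $\alpha$-swap. ∎
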